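\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\tuple}[1]{\langle{#1}\rangle}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\TId}{\mathrm{TId}}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A linear-size logical twin for neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Preto and Finger showed that a feedforward ReLU network with rational coefficients, inputs in $[0,1]$ and outputs truncated to $[0,1]$ has a polynomial-size logical twin, that is, an exact representation in \L{}ukasiewicz logic modulo satisfiability. We show that their twins have at least quadratic size in the worst case, and that no construction keeping a rescaled copy of each hidden neuron is linear. We then construct twins whose number of symbols is linear in the binary length $s$ of the network, whatever its depth, width and weights. They are computed in linear time on a word RAM and occupy $O(s\log s)$ bits. Both size bounds are optimal in the worst case, up to constant factors. Finally, for networks with layers of equal width and fixed-point coefficients, we give a sharper bound, which is tight when the depth is at least two and polynomially bounded.
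\end{abstract}

\maketitle

\section{Introduction}

A \emph{logical twin}, in the terminology of Preto and Finger \cite{PF26}, is a collection of logical formulas whose evaluation reproduces the function computed by a neural network. Twins turn questions about a network, such as reachability and robustness, into questions about formulas \cite{PF23}. The size of a twin is therefore part of the size of every verification problem built on it.

The networks considered in \cite{PF26}, and here, are the \emph{ReLU--TId neural networks}. They have rational coefficients, inputs in $[0,1]$, ReLU activations in the hidden layers and outputs truncated to $[0,1]$. Their twins are written in \L{}ukasiewicz logic by means of representation modulo satisfiability \cite{PF22}: a set of formulas restricts the admissible valuations, and further formulas give the outputs under those valuations.

The translation through linear regions \cite{PF25} and the compositional translation of Zhang and B\"olcskei \cite{ZB26} may both be exponential. The main result of Preto and Finger \cite[Theorem~4.6]{PF26} is that a twin of polynomial size can be computed in polynomial time. No exponent is specified, and we know of no better published bound. Their method, \textsc{PolyTwin}, divides each hidden neuron by a bound on its output, so that the result is a truth value. Rescaling is also how Heiman, Kuusisto and Turunen \cite{HKT26} express networks in rational Pavelka logic, and how Hanikov\'a and Jankovec \cite{HJ26} reduce satisfiability over the ordered additive group of the reals to \L{}ukasiewicz logic. In these two works the inputs and outputs are rescaled as well, which a twin does not allow.

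In this work we determine the worst-case size of logical twins up to a constant factor. Let $\|N\|$ be the total binary length of the coefficients of a ReLU--TId network $N$. We construct, in linear time on a word RAM, a twin of total complexity at most $189\|N\|$, where complexity is the symbol count used in \cite{PF26} (Theorem~\ref{thm:main}). For every width and depth, we exhibit networks all of whose twins have complexity at least $\|N\|/5$. When the names of the propositional variables are counted too, the optimal worst-case length is $\Theta(\|N\|\log\|N\|)$ (Theorem~\ref{thm:lower}).

The linear bound cannot be obtained from a finer analysis of rescaling. We prove that \textsc{PolyTwin} has worst-case size $\Omega(\|N\|^2)$, and that any method keeping an affinely rescaled copy of each hidden neuron has worst-case size $\Omega(\|N\|^{3/2})$. The reason is that dividing $k$ independent real numbers by $2^K$ takes on the order of $kK$ symbols. Dividing $k$ \emph{Boolean} values by $2^K$ takes only $O(k+K)$, since the constant $2^{-K}$ can be defined once and shared. We therefore store each number as a fractional part, at its true scale, and an integer part, at a very small scale. Only Boolean carries pass between the two scales.

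For networks with $\Lambda$ non-input layers, all layers of width $w$, and fixed-point coefficients with $r$ bits on each side of the binary point, we obtain twins of complexity $O(\Lambda wr+\Lambda w^2r/\log(2wr))$. For fixed $r$ and growing $w$, they have asymptotically fewer symbols than the network has weights. This bound is tight when $\Lambda$ is at least $2$ and polynomially bounded in $wr$ (Theorem~\ref{thm:fixed}).

Several ingredients are classical. Adding pairs of an integer and a truth value with a carry goes back to Chang's construction of a group from an MV-chain \cite{Cha59}, and Weispfenning \cite{Wei99} separates integer and fractional parts in linear arithmetic. Our main tool for lower bounds combines the determinant method of Morgenstern \cite{Mor73} with the counting of variable occurrences by which Aguzzoli and Ciabattoni bound countermodels \cite{AC00,Agu06}. The fixed-point bound uses the tables of partial sums of Lupanov \cite{Lup56} and Pippenger \cite{Pip80}, and a Shannon-style counting argument.

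Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:blowup} shows the limits of rescaling, and Section~\ref{sec:twin} gives the linear construction. Section~\ref{sec:optimal} proves its optimality and treats fixed-point networks. Section~\ref{sec:final} closes with some remarks.

\section{Preliminaries}\label{sec:prelim}

All logarithms are in base $2$.

\subsection{Feedforward neural networks}
Let $\ReLU(x)=\max(0,x)$ and $\TId(x)=\min(1,\ReLU(x))$. A \emph{ReLU--TId neural network} $N$ has nonempty layers $L_0,\ldots,L_\Lambda$, where $\Lambda\geq1$. The neurons of $L_0$ hold the inputs. For $i\geq1$, a neuron of $L_i$ receives the outputs $y_1,\ldots,y_{|L_{i-1}|}$ of the preceding layer and returns
\[
\rho\bigl(\gamma_0+\gamma_1y_1+\cdots+\gamma_{|L_{i-1}|}y_{|L_{i-1}|}\bigr),
\]
where $\rho=\ReLU$ in the \emph{hidden} layers $i<\Lambda$, and $\rho=\TId$ for $i=\Lambda$. With $n=|L_0|$ and $\nu=|L_\Lambda|$, the network computes a function $N:[0,1]^n\to[0,1]^\nu$.

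Each \emph{coefficient} $\gamma_j$ is given as $\pm a/b$, with integers $a\geq0$ and $b\geq1$ written in binary. Let $\|a\|$ be the number of digits of $a$, with $\|0\|=1$, and let $\|N\|$ be the sum of $\|a\|+\|b\|$ over all coefficients. The signs and the list of layer widths take only $O(\|N\|)$ further bits. Every coefficient contributes at least $2$ and every non-input neuron has at least two coefficients, so
\begin{equation}\label{eq:trivial}
n\leq\|N\|/2,\qquad \nu\leq\|N\|/4,\qquad 4\leq\|N\|.
\end{equation}

\subsection{\L{}ukasiewicz logic}
Formulas are built from propositional variables with the connectives below. A \emph{valuation} $v$ assigns to each variable a number in $[0,1]$ and extends to formulas by the operations $\lnot\alpha=1-\alpha$ and
\begin{align*}
\alpha\oplus\beta&=\min(1,\alpha+\beta), & \alpha\odot\beta&=\max(0,\alpha+\beta-1),\\
\alpha\lor\beta&=\max(\alpha,\beta), & \alpha\land\beta&=\min(\alpha,\beta),\\
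\alpha\to\beta&=\min(1,1-\alpha+\beta), & \alpha\leftrightarrow\beta&=1-|\alpha-\beta|.
\end{align*}
It \emph{satisfies} a set $\Phi$ if $v(\psi)=1$ for all $\psi\in\Phi$. We shall use the identity
\begin{equation}\label{eq:sum}
(\alpha\oplus\beta)+(\alpha\odot\beta)=\alpha+\beta.
\end{equation}

\subsection{Semantics modulo satisfiability}
Let $T=\tuple{\phi_1,\ldots,\phi_\nu;\Phi}$ consist of formulas $\phi_k$ and a finite set of formulas $\Phi$. Following \cite{PF22,PF26}, we say that $T$ \emph{represents} $f:[0,1]^n\to[0,1]^\nu$, with input variables $X_1,\ldots,X_n$, if for every $\mathbf{x}\in[0,1]^n$:
\begin{itemize}
\item some valuation $v$ satisfies $\Phi$ and has $v(X_j)=x_j$ for all $j$; and
\item every such valuation has $v(\phi_k)=f(\mathbf{x})_k$ for all $k$.
\end{itemize}
A \emph{logical twin} of $N$ is a representation of the function computed by $N$.

\subsection*{A note on size measures}
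As in \cite[Section~5]{PF26}, the \emph{total complexity} $\#(T)$ counts $1$ for each occurrence of a variable or a negation, and $2$ for each occurrence of a binary connective, in $\phi_1,\ldots,\phi_\nu$ and $\Phi$. The \emph{length} $|T|$ is the number of characters in $T$ when a variable is written as a letter followed by a binary numeral. Each formula in our twins has bounded complexity, so rewriting them with $\lnot$ and $\oplus$ alone costs only a constant factor. Our lower bounds hold with all seven connectives available.

\section{Logical twins with superlinear blow-up}\label{sec:blowup}

\subsection{A determinant bound}
A small representation cannot contract or expand volume by much.

\begin{lemma}\label{lem:det}
Let $T$ represent $f:[0,1]^n\to[0,1]^n$. Suppose that $f(\mathbf{x})=A\mathbf{x}+\mathbf{c}$ on a nonempty open set $U\subseteq(0,1)^n$, with $\det A\neq0$. If the variables occurring in $T$ have $o_1,\ldots,o_p$ occurrences, then
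\[
\bigl|\log|\det A|\bigr|\;\leq\;\sum_{i=1}^p\log o_i\;\leq\;\#(T).
\]
\end{lemma}

\begin{proof}
The second inequality is immediate. For the first, put $\Delta=o_1\cdots o_p$. Every input variable occurs in $T$, since $f$ depends on every input.

Take one real coordinate for each of the $p$ variables and one for each occurrence of a connective, $d$ coordinates in all. Every node of the syntax trees of $T$ then has a coordinate, a leaf using that of its variable, and every valuation gives a point of $\mathbb{R}^d$. Partition the points coming from valuations that satisfy $\Phi$ into finitely many \emph{cells}, by recording the following data. For each variable, record whether its value is $0$, $1$ or strictly in between. For each binary node whose children have coordinates $\alpha,\beta$, record the sign of $\alpha+\beta-1$ if its connective is $\oplus$ or $\odot$, and the sign of $\alpha-\beta$ otherwise.

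A cell is the solution set of some strict linear inequalities together with the following equations, in which $\zeta$ is the coordinate of the node concerned.
\begin{itemize}
\item Equations fixing certain variables at $0$ or $1$, and the roots of the formulas in $\Phi$ at $1$.
\item At a negation, or at a binary node with nonzero sign, one equation giving $\zeta$ as an affine function of the children, with coefficients in $\{0,\pm1\}$.
\item At a node $\lor$ or $\land$ with zero sign, the equations $\zeta=\alpha$ and $\zeta=\beta$.
\item At any other binary node with zero sign, the equation $\alpha+\beta=1$ or $\alpha=\beta$, and an equation fixing $\zeta$ at $0$ or $1$.
\end{itemize}

Call a standard basis vector of $\mathbb{R}^d$ a \emph{unit row}. Let $R$ be a $d\times d$ matrix formed by unit rows and by coefficient rows of distinct equations of one cell. We claim that $\det R$ is an integer with
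\begin{equation}\label{eq:minor}
|\det R|\leq\Delta.
\end{equation}
To see this, give each leaf a column of its own, and attach a unit row that selects a variable to any one leaf of that variable. The resulting matrix $R^*$ has entries in $\{0,\pm1\}$, and the column of a variable in $R$ is the sum of the columns of its leaves in $R^*$. The bipartite graph of the nonzero entries of $R^*$ is a forest. Indeed, the equations at a node form no cycle on that node and its children, these pieces are glued along the syntax trees, and unit rows have degree one. A forest has at most one perfect matching, so every square submatrix of $R^*$ has determinant $0$ or $\pm1$. By multilinearity in the columns, $\det R$ is a sum of $\Delta$ such determinants. This proves the claim.

Let $\Pi$ and $\Sigma$ be the $n\times d$ matrices of unit rows that select, respectively, the input variables and the roots of $\phi_1,\ldots,\phi_n$. The images of the cells under $\Pi$ cover $U$. Hence, for some cell $P$, the set $\Pi(P)\cap U$ lies in no affine hyperplane. The set $P\cap\Pi^{-1}(U)$ is nonempty and open in the affine space given by the equations of $P$, and $\Sigma\mathbf{u}=A\Pi\mathbf{u}+\mathbf{c}$ holds on it. If $M$ consists of a maximal independent family of coefficient rows of those equations, it follows that
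\begin{equation}\label{eq:kernel}
\Pi(\ker M)=\mathbb{R}^n\qquad\text{and}\qquad \Sigma=A\Pi\ \text{ on }\ker M.
\end{equation}

As long as there is a nonzero $\mathbf{u}\in\ker M\cap\ker\Pi$, append to $M$ a unit row that selects a nonzero coordinate of $\mathbf{u}$. The rows stay independent. Also, \eqref{eq:kernel} is preserved, because that coordinate of any vector in $\ker M$ can be cancelled with a multiple of $\mathbf{u}$. At the end $\Pi$ is bijective on $\ker M$, so $M$ has $d-n$ rows and, together with $\Pi$, forms an invertible matrix. The rows of $\Sigma-A\Pi$ lie in the row space of $M$, whence
\[
\det\begin{pmatrix}M\\ \Sigma\end{pmatrix}
=\det\begin{pmatrix}M\\ A\Pi\end{pmatrix}
=\det A\cdot\det\begin{pmatrix}M\\ \Pi\end{pmatrix}.
\]
By \eqref{eq:minor}, $\det A$ is a quotient of two nonzero integers of absolute value at most $\Delta$. Thus $1/\Delta\leq|\det A|\leq\Delta$.
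\end{proof}

\subsection{Twins obtained by rescaling}
Let us recall how \textsc{PolyTwin} works in exact arithmetic \cite[Section~4]{PF26}. Layer by layer, each hidden neuron is divided by its maximum over the unit cube of its own inputs, when this maximum is nonzero, and its outgoing weights are multiplied by that maximum. Each normalized neuron $\eta$ then receives a separate representation $\tuple{\phi_\eta;\Phi_\eta}$. These representations share no variables other than their input variables. The twin contains all the sets $\Phi_\eta$, the formulas $\phi_\eta\leftrightarrow H_\eta$ for fresh variables $H_\eta$, and formulas linking consecutive layers.

\begin{theorem}\label{thm:polytwin}
There are arbitrarily large ReLU--TId networks $N$, with one input, one output and two hidden layers, on which \textsc{PolyTwin} produces a twin of total complexity $\Omega(\|N\|^2)$, however the separate representations of the neurons are chosen.
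\end{theorem}

\begin{proof}
Let $L_1$ compute $x$ and $2^kx$. Let $L_2$ have $k$ neurons, each adding these two values, and let the output neuron have weights $1$ and bias $0$. Then $\|N\|=\Theta(k)$. After normalization, every neuron $\eta\in L_2$ computes
\[
g(t_1,t_2)=\frac{t_1+2^kt_2}{2^k+1}.
\]
A formula of $\Phi_\eta$ that contains only the two input variables is true under all valuations. Deleting such formulas leaves representations of $g$ in which the sets $\Phi_\eta$ are pairwise disjoint. Adding the second input variable as an output formula gives a representation of $(g(t_1,t_2),t_2)$, whose determinant is $1/(2^k+1)$. By Lemma~\ref{lem:det}, each of the $k$ representations has complexity at least $k-1$, so the twin has complexity at least $k(k-1)$.
\end{proof}

One might hope to reach linear size by choosing better scales or by sharing formulas between neurons. Call a twin \emph{rescaling} if, for each hidden neuron $\eta$ with output $y_\eta(\mathbf{x})$, there are a variable $H_\eta$ and real constants $\lambda_\eta\neq0$ and $\mu_\eta$ such that
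\[
v(H_\eta)=\lambda_\eta\, y_\eta\bigl(v(X_1),\ldots,v(X_n)\bigr)+\mu_\eta
\]
for all $v$ satisfying $\Phi$. The twins built by \textsc{PolyTwin} are of this kind.

\begin{theorem}\label{thm:rescaling}
There are arbitrarily large ReLU--TId networks $N$, with one output and two hidden layers, all of whose rescaling twins have total complexity $\Omega(\|N\|^{3/2})$.
\end{theorem}

\begin{proof}
Take inputs $x_0,\ldots,x_k$. Let $L_1$ compute $2^{k^2}x_0,x_1,\ldots,x_k$, let $L_2$ compute $y_j=2^{k^2}x_0+x_j$ for $j=1,\ldots,k$, and let the output neuron have weights $1$ and bias $0$. All coefficients but one are $0$ or $1$, so $\|N\|=\Theta(k^2)$.

In a rescaling twin, let $H_j$ carry $\lambda_jy_j+\mu_j$. This quantity stays in $[0,1]$, so $0<|\lambda_j|\leq2^{-k^2}$. The tuple $\tuple{X_0,H_1,\ldots,H_k;\Phi}$ represents an affine map whose matrix is triangular with diagonal $1,\lambda_1,\ldots,\lambda_k$. By Lemma~\ref{lem:det}, the set $\Phi$ has complexity at least $k^3-k-1$.
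\end{proof}

\section{A linear-size logical twin}\label{sec:twin}

The construction has two stages. We first describe the network by elementary constraints on unbounded numbers, and then translate each constraint into at most five formulas.

An \emph{additive system} has finitely many unknowns ranging over $[0,\infty)$ and a finite list of constraints of the forms
\[
t+u=z,\qquad \min(t,u)=0,\qquad u=1,
\]
where $t,u,z$ are unknowns, not necessarily distinct. There are $n$ distinct \emph{input} unknowns and $\nu$ \emph{output} unknowns. The system \emph{defines} $f:[0,1]^n\to[0,1]^\nu$ if, for every $\mathbf{x}\in[0,1]^n$, it has a solution with inputs $\mathbf{x}$, and every such solution has outputs $f(\mathbf{x})$. The first stage is a routine binary expansion.

\begin{lemma}\label{lem:system}
The function computed by a ReLU--TId network $N$ is defined by an additive system with at most $3\|N\|$ constraints.
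\end{lemma}

\begin{proof}
Begin with the constraints $\min(u_0,u_0)=0$ and $u_1=1$. Given an unknown $y$ and an integer $a\geq1$, we can introduce an unknown that is forced to equal $ay$ using at most $2(\|a\|-1)$ sum constraints. Start from $y$ and, for each binary digit of $a$ after the leading one, double the current value and then add $y$ if the digit is $1$.

Treat the neurons layer by layer. Consider a neuron whose inputs are held by unknowns $y_1,y_2,\ldots$, and let $y_0$ be $u_1$. For each nonzero coefficient $\gamma_j=\pm a/b$, take a new unknown $t_j$ and introduce unknowns for $bt_j$ and $ay_j$ as above. Equate these two by a sum constraint with second summand $u_0$. This forces $t_j=|\gamma_j|y_j$. One more constraint adds $t_j$ to one of two running sums, chosen by the sign of $\gamma_j$, both of which start at $u_0$. Each coefficient, zero or not, thus costs at most $2(\|a\|+\|b\|)-2$ constraints.

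Let $P$ and $Q$ be the final sums, so that $P-Q=\sum_j\gamma_jy_j$. With new unknowns $d,z,z'$, the constraints
\begin{equation}\label{eq:relu}
P+z'=d,\qquad Q+z=d,\qquad \min(z,z')=0
\end{equation}
have exactly one nonnegative solution, and in it $z=\ReLU(P-Q)$. For an output neuron, take new unknowns $y,g,g'$ and add
\begin{equation}\label{eq:tid}
y+g=z,\qquad y+g'=u_1,\qquad \min(g,g')=0.
\end{equation}
Again there is exactly one solution, and in it $y=\min(z,1)=\TId(P-Q)$. By induction on the layers, the system defines $N$.

Since every non-input neuron has at least two coefficients, the terms $-2$ save at least four constraints per neuron. Hence there are at most $2\|N\|+2\nu+2$ constraints, which is at most $3\|N\|$ by \eqref{eq:trivial}.
\end{proof}

Next we bound the numbers that have to be stored. The argument is a standard use of Cramer's rule; compare \cite[Section~3]{HJ26}.

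\begin{lemma}\label{lem:small}
If an additive system with $m$ constraints has a solution with inputs $\mathbf{x}\in[0,1]^n$, then it has one with the same inputs and with all values at most $3^{m+n}$.
\end{lemma}

\begin{proof}
Replace each constraint $\min(t,u)=0$ by one of $t=0$ and $u=0$ that holds in the given solution, and append $n$ equations fixing the inputs. We obtain a feasible system $B\mathbf{u}=\mathbf{c}$, $\mathbf{u}\geq0$, with $m+n$ equations. The matrix $B$ is integral, and the absolute values in each row of $(B\mid\mathbf{c})$ sum to at most $3$. The nonzero entries of a basic feasible solution solve a nonsingular square subsystem. In Cramer's rule for that subsystem, the denominator is a nonzero integer. Each numerator is bounded by the product of its absolute row sums, hence by $3^{m+n}$.
\end{proof}

We turn to the second stage. Fix an additive system $\mathcal{S}$ with $m$ constraints, and put
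\[
K=2(m+n)+1,\qquad \varepsilon=2^{-K},
\]
so that $\varepsilon\,3^{m+n}\leq1/2$. Each unknown $u$ receives two propositional variables $I_u$ and $F_u$. Under a valuation $v$, they stand for the nonnegative number
\begin{equation}\label{eq:decode}
\hat u=v(I_u)/\varepsilon+v(F_u).
\end{equation}
The set $\Phi_{\mathcal S}$ consists of the following formulas.
\begin{itemize}
\item Once for the whole system, with new variables $E_0,\ldots,E_K$:
\begin{equation}\label{eq:scale}
E_0,\qquad E_k\leftrightarrow(E_{k-1}\odot\lnot E_k)\quad(k=1,\ldots,K).
\end{equation}
\item For each constraint $t+u=z$, with its own \emph{carry variable} $C$:
\begin{gather}
C\lor\lnot C,\label{eq:carry}\\
(F_t\oplus F_u)\leftrightarrow(F_z\oplus C),\qquad (F_t\odot F_u)\leftrightarrow(F_z\odot C),\label{eq:fine}\\
\bigl(I_t\oplus I_u\oplus(C\land E_K)\bigr)\leftrightarrow I_z,\qquad I_z\to\lnot I_z.\label{eq:coarse}
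\end{gather}
\item For each constraint $\min(t,u)=0$:
\begin{equation}\label{eq:min}
\lnot\bigl((I_t\oplus F_t)\land(I_u\oplus F_u)\bigr).
\end{equation}
\item For each constraint $u=1$, the formulas $\lnot I_u$ and $F_u$.
\item For each input or output unknown $u$, the formula $\lnot I_u$.
\end{itemize}
Take as $X_j$ the variable $F_u$ of the $j$-th input unknown, and as $\phi_k$ the variable $F_u$ of the $k$-th output unknown. Let $T_{\mathcal S}=\tuple{\phi_1,\ldots,\phi_\nu;\Phi_{\mathcal S}}$.

\begin{example}
For the sum $17/6+1/2=10/3$, the pairs $(I,F)$ may take the values $(2\varepsilon,5/6)$, $(0,1/2)$ and $(3\varepsilon,1/3)$, with carry $1$. Formulas \eqref{eq:fine} check that $5/6+1/2=1/3+1$, and formulas \eqref{eq:coarse} check that $2\varepsilon+0+\varepsilon=3\varepsilon$. The carry is multiplied by $\varepsilon$ through the single connective in $C\land E_K$.
\end{example}

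\begin{theorem}\label{thm:transfer}
If an additive system $\mathcal S$ with $m$ constraints defines a function $f:[0,1]^n\to[0,1]^\nu$, then $T_{\mathcal S}$ represents $f$, and
\[
\#(T_{\mathcal S})\leq59m+18n+3\nu+9.
\]
\end{theorem}

\begin{proof}
For $\alpha\in[0,1]$, the only solution of $\beta=\max(0,\alpha-\beta)$ is $\beta=\alpha/2$. Hence a valuation $v$ satisfies \eqref{eq:scale} exactly when $v(E_k)=2^{-k}$ for all $k$.

Suppose first that $v$ satisfies $\Phi_{\mathcal S}$. We show that the numbers \eqref{eq:decode} solve $\mathcal S$. Consider a constraint $t+u=z$ and let $c=v(C)$. By \eqref{eq:carry}, $c\in\{0,1\}$, so $v(C\land E_K)=\varepsilon c$. Adding the two equalities expressed by \eqref{eq:fine} and applying \eqref{eq:sum}, we get
\begin{equation}\label{eq:fine-value}
v(F_t)+v(F_u)=v(F_z)+c.
\end{equation}
The second formula in \eqref{eq:coarse} says that $v(I_z)\leq1/2$. The sum in the first formula is therefore not truncated, and
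\begin{equation}\label{eq:coarse-value}
v(I_t)+v(I_u)+\varepsilon c=v(I_z).
\end{equation}
Dividing \eqref{eq:coarse-value} by $\varepsilon$ and adding \eqref{eq:fine-value} gives $\hat t+\hat u=\hat z$. Note that this does not require the numbers $v(I_u)/\varepsilon$ to be integers.

Formula \eqref{eq:min} is satisfied exactly when $\hat t=0$ or $\hat u=0$, and the formulas for $u=1$ give $\hat u=1$. So we have a solution of $\mathcal S$. For input and output unknowns, $\hat u=v(F_u)$. Since $\mathcal S$ defines $f$, we conclude that $v(\phi_k)=f(v(X_1),\ldots,v(X_n))_k$ for all $k$.

Now let $\mathbf{x}\in[0,1]^n$. By Lemma~\ref{lem:small}, there is a solution $u\mapsto\bar u$ with inputs $\mathbf{x}$ and all values at most $3^{m+n}$. For $\alpha\geq0$, put
\[
\iota(\alpha)=\max(0,\lceil\alpha\rceil-1),\qquad \theta(\alpha)=\alpha-\iota(\alpha).
\]
Then $\iota$ vanishes on $[0,1]$, $\theta(0)=0$, and $\theta(\alpha)\in(0,1]$ for $\alpha>0$. Define
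\[
v(E_k)=2^{-k},\qquad v(I_u)=\varepsilon\,\iota(\bar u)\in[0,1/2],\qquad v(F_u)=\theta(\bar u).
\]
To the carry variable of a constraint $t+u=z$, assign the integer
\[
c=\iota(\bar z)-\iota(\bar t)-\iota(\bar u)=\theta(\bar t)+\theta(\bar u)-\theta(\bar z).
\]
If $\bar t=0$ or $\bar u=0$, then $c=0$. Otherwise all three values of $\theta$ lie in $(0,1]$, so $-1<c<2$. In both cases $c\in\{0,1\}$, and \eqref{eq:fine-value} and \eqref{eq:coarse-value} hold. Thus $v$ satisfies \eqref{eq:carry}--\eqref{eq:coarse}. It satisfies \eqref{eq:min} because $\hat u=\bar u$ for every unknown. Inputs, outputs and unknowns constrained to be $1$ have values in $[0,1]$, so they have $v(I_u)=0$ and $v(F_u)=\bar u$. Hence $v$ satisfies $\Phi_{\mathcal S}$, and $v(X_j)=x_j$ for all $j$.

It remains to count. A sum constraint contributes $5+10+10+13+5=43$ to the complexity, and the other two kinds contribute $11$ and $3$. Formulas \eqref{eq:scale} contribute $8K+1$. The formulas $\lnot I_u$ for inputs and outputs, together with the $\phi_k$, contribute at most $2n+3\nu$. Substituting the value of $K$ gives the stated bound.
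\end{proof}

For running times we use the word RAM, that is, a random access machine with words of $\Theta(\log\|N\|)$ bits. The two stages together give our main result.

\begin{theorem}\label{thm:main}
Every ReLU--TId neural network $N$ has a logical twin $T$ with
\[
\#(T)\leq189\,\|N\|\qquad\text{and}\qquad |T|=O(\|N\|\log\|N\|).
\]
Such a twin can be computed in time $O(\|N\|)$ on a word RAM.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:transfer} to the system of Lemma~\ref{lem:system}. By \eqref{eq:trivial},
\[
\#(T)\leq\bigl(177+9+\tfrac34+\tfrac94\bigr)\|N\|=189\,\|N\|.
\]
There are $O(\|N\|)$ variables, so each can be given a name of length $O(\log\|N\|)$. The algorithm reads the digits of the coefficients once and keeps a table of the unknowns that hold the outputs of the neurons. It emits a bounded number of formulas of bounded complexity for each digit and each neuron, and then the $K+1$ formulas \eqref{eq:scale}. Its only arithmetic is on counters and indices.
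\end{proof}

\section{Optimality and fixed-point networks}\label{sec:optimal}

\subsection{Matching lower bounds}
Both size bounds of Theorem~\ref{thm:main} are attained, up to constant factors, by explicit networks of every width and depth.

\begin{theorem}\label{thm:lower}
Let $w,\Lambda\geq1$ and $r\geq2+2\log w$ be integers. There is a ReLU--TId network $N$ with layers $L_0,\ldots,L_\Lambda$ of width $w$, with zero biases, and with reciprocals of $r$-digit integers as weights, such that every logical twin $T$ of $N$ satisfies
\[
\#(T)\geq\|N\|/5\qquad\text{and}\qquad|T|=\Omega(\|N\|\log\|N\|).
\]
The implied constant is absolute.
\end{theorem}

\begin{proof}
Put $q=2^{r-1}\geq2w^2$, and give every layer the weight matrix
\[
W=\Bigl(\frac1{q+i+j}\Bigr)_{0\leq i,j<w}.
\]
The denominators have exactly $r$ binary digits, so
\[
\|N\|=\Lambda\bigl(w^2(r+1)+2w\bigr)\leq\tfrac52\Lambda w^2r.
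\]
The entries of $W$ are positive and its row sums are below $1$. Hence $N(\mathbf{x})=W^\Lambda\mathbf{x}$ on the whole cube. By Cauchy's determinant formula,
\[
0<\det W=\frac{\prod_{i<j}(j-i)^2}{\prod_{i,j}(q+i+j)}\leq\Bigl(\frac wq\Bigr)^{w^2}\leq2^{-w^2r/2}.
\]
Therefore $h=-\log\det(W^\Lambda)$ satisfies $h\geq\Lambda w^2r/2\geq\|N\|/5$. Lemma~\ref{lem:det} gives $\#(T)\geq\sum_i\log o_i\geq h$.

For the length we may assume $h\geq2^{12}$, since otherwise $\|N\|$ is bounded. If some $o_i$ is at least $h^2$, then $|T|\geq h^2$ and we are done. Otherwise, order the variables by increasing numeral, so that the name of the $i$-th has at least $\log i$ characters. The variables with $i\leq\sqrt h$ contribute at most $2\sqrt h\log h\leq h/2$ to $\sum_i\log o_i$. The others therefore have at least $h/2$ occurrences in total, each with at least $\frac12\log h$ characters. Hence $|T|\geq\frac14h\log h$.
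\end{proof}

In particular, the case $w=1$ and $r=2$ shows that Theorem~\ref{thm:main} is already optimal for networks with one input, one output and all weights equal to $1/2$.

\subsection{Fixed-point coefficients}
The wide networks of Theorem~\ref{thm:lower} use many different denominators. With a common denominator, the neurons of a layer can share much of their work. For positive integers $w,\Lambda,r$, let $\mathcal F(w,\Lambda,r)$ be the class of ReLU--TId networks with layers $L_0,\ldots,L_\Lambda$ of width $w$ and coefficients $\pm a/2^r$, where $0\leq a<4^r$. Put
\[
\Gamma=\Lambda wr+\frac{\Lambda w^2r}{\log(2wr)}.
\]

\begin{theorem}\label{thm:fixed}
Every network in $\mathcal F(w,\Lambda,r)$ has a logical twin of total complexity $O(\Gamma)$, computable in polynomial time. Conversely, fix $c\geq1$. If $2\leq\Lambda\leq(2wr)^c$, then some network in the class has only twins of total complexity $\Omega(\Gamma)$, where the implied constant depends only on $c$.
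\end{theorem}

\begin{proof}
For the upper bound, by Theorem~\ref{thm:transfer}, it suffices to give a defining additive system with $O(\Gamma)$ constraints. Introduce $u_0$ and $u_1$ as in Lemma~\ref{lem:system}. Consider a layer with inputs $y_1,\ldots,y_w$, and let $y_0$ be $u_1$. Each neuron applies its activation to $2^{-r}(P-Q)$, where $P$ and $Q$ are linear forms in $y_0,\ldots,y_w$ with integer coefficients in $[0,4^r)$. Each of these $2w$ forms equals $\sum_{k=0}^{2r-1}2^k\sigma_k$, where every $\sigma_k$ is the sum of a subset of the $y_j$. The layer thus needs $R=4wr$ subset sums.

Let $g=\lfloor\log R\rfloor\geq\log(2wr)$, and split $y_0,\ldots,y_w$ into $B\leq1+w/g$ blocks of at most $g$ elements. Introduce an unknown for the sum of every subset of every block, the empty sum being $u_0$. Each arises from a smaller one by one addition, so this takes at most $B2^g\leq BR$ constraints. At most $BR$ further additions give the $R$ required subset sums, and at most $2R$ give all the forms $P$ and $Q$ by Horner's rule.

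For each neuron, \eqref{eq:relu} now gives $z=\ReLU(P-Q)$. A chain of $r$ doublings that starts at a new unknown and ends at $z$ forces that unknown to equal $2^{-r}z$. In the output layer, it is then truncated by \eqref{eq:tid}. A layer therefore takes $O(BR)$ constraints, and the network takes $O(\Gamma)$. All of them can be listed in polynomial time.

For the lower bound, let $S$ be the least integer such that every network in the class has a twin of complexity at most $S$. Apply Lemma~\ref{lem:det} to the network with zero biases whose weight matrices are all $2^{-r}$ times the identity. This gives $S\geq\Lambda wr$, which suffices when $w$ is bounded in terms of $c$. So assume that $w$ is large, and put
\[
k=\lfloor(w-1)/2\rfloor,\qquad q=k(\Lambda-1),\qquad D=\{a/2^r:1\leq a\leq2^r\}^{k-1}.
\]
For a subset $\mathcal A\subseteq D$ with $q$ elements, let
\[
G_{\mathcal A}(\mathbf{x})=\sum_{\mathbf{a}\in\mathcal A}\ReLU\Bigl(x_k-\sum_{j<k}a_jx_j\Bigr).
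\]
The function $\TId\circ G_{\mathcal A}$ is the first output of a network in the class. In each hidden layer, $k$ neurons copy $x_1,\ldots,x_k$, another $k$ compute new summands, and one accumulates the summands of the earlier layers. Unused neurons have zero coefficients.

Choose $\delta\in(0,1/q)$. On the cube $(0,\delta)^w$ we have $0\leq G_{\mathcal A}<1$, so the truncation has no effect there. A sum of convex functions is differentiable exactly where all its summands are. Within the cube, $G_{\mathcal A}$ therefore fails to be differentiable exactly on the hyperplanes $x_k=\sum_{j<k}a_jx_j$ with $\mathbf{a}\in\mathcal A$. The hyperplanes given by the elements of $D$ are distinct and all meet this open cube. Hence different sets $\mathcal A$ give different functions.

For $w$ large in terms of $c$,
\[
\log q\leq(c+1)\log(2wr)\leq(c+1)\,r\log(2w)\leq\tfrac12r(k-1)=\tfrac12\log|D|.
\]
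The class thus computes at least $\binom{|D|}{q}\geq(|D|/q)^q\geq2^H$ functions, where $H=\frac12qr(k-1)=\Theta(\Lambda w^2r)$.

On the other hand, take a twin of complexity at most $S$ and rename its non-input variables to lie in a fixed set of size $S$. List its output formulas and then the members of $\Phi$, all in prefix notation. Since $w\leq S$, this is a word of length at most $S$ over a fixed alphabet of at most $2S+7$ symbols, and it determines the represented function. Hence $2^H\leq(2S+8)^S$, which implies $S\geq H/\log(2H+8)$. The bound on $\Lambda$ gives $\log(2H+8)=O(\log(2wr))$. Together with $S\geq\Lambda wr$, this yields $S=\Omega(\Gamma)$.
\end{proof}

\section{Final remarks and conclusions}\label{sec:final}

We have replaced the polynomial bound of \cite{PF26} by a linear one, shown that it is optimal in the worst case, and shown that rescaling the hidden neurons cannot achieve it. The algorithm of Theorem~\ref{thm:main} only reads the digits of the coefficients. It therefore produces exact twins without rounding and without arbitrary-precision arithmetic.

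Theorem~\ref{thm:transfer} makes no reference to layers. It also gives linear-size twins for architectures with skip connections, for example, since the constraints of Lemma~\ref{lem:system} may refer to any earlier neuron.

Our results concern the size of twins and the time needed to build them. We have not implemented the construction, and its carry variables introduce case distinctions whose effect on solvers remains to be measured. Also, the auxiliary variables of our twins need not be determined by the inputs, which the definition of a twin permits. We do not know whether linear size is still possible if each input must extend to exactly one satisfying assignment of the variables of the twin.

\end{document}
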